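# Dequantizing functions of hierarchical matrices: a tight quasi-polynomial speedup for kernel linear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical splitting gives efficient block-encodings of dense, full-rank kernel matrices. Existing dequantization methods need low rank or short range, so they leave open whether the resulting quantum speedups are exponential. Let $A$ be an $N\times N$ hierarchical matrix on a grid of fixed dimension $d$, with $\|A\|\le 1$, whose blocks can be queried and sampled through majorants of Frobenius norm at most $h$. We give a classical algorithm that applies any bounded degree-$t$ polynomial of $A$ to a similarly accessible vector, up to error $\varepsilon$, in time $(th\log N/\varepsilon)^{O(\log t)}$ per query to the output. The exponent is optimal.

This determines the advantage of the quantum solver of Nguyen, Kiani and Lloyd for kernels that are bounded by $|x-y|^{-p}$ and given by an entry oracle. Suppose that solver uses $T$ calls to its block-encoding, and the task is to sample the solution for an accessible right-hand side to constant error. If $p\ne d$, classical time $\operatorname{poly}(T,\log N)$ suffices. If $p=d$ and $\log^2N\le T\le 2^{\sqrt{\log N}}$, the worst-case classical query complexity is $T^{\Theta(\log T)}$.

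## 1 Introduction

Quantum algorithms for linear algebra can run in time polylogarithmic in the dimension $N$ when the matrix has an efficient block-encoding [1–3]. Whether this is a real advantage depends on the class of matrices. For general sparse matrices it is exponential in the query model [4]. For matrices of low stable rank, classical algorithms with sampling access match the quantum runtime up to a polynomial [5–7]. The same holds for short-range matrices on a lattice [8].

Nguyen, Kiani and Lloyd [9] found a class that escapes both dequantization results. They block-encode kernel matrices through the hierarchical splitting that underlies the fast multipole method and $\mathcal H$-matrices [10, 11]. Related encodings appear in [12]. A matrix such as $K_{xy}=1/|x-y|$ on a line is dense, has high rank, and has comparable weight at every length scale. On such matrices the solver of [9] runs in time polylogarithmic in $N$ when the condition number is. This raises the question of whether hierarchical matrices are a source of exponential quantum speedups.

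We show that the speedup is at most quasi-polynomial, and that this bound is attained. The results hold in any fixed spatial dimension $d$, in the access model of Section 2. For decaying kernels that model asks only for the entry oracle of [9].

* **Upper bound (Theorem 4.2).** Any bounded degree-$t$ polynomial of a hierarchical contraction, and any product of $t$ such contractions, can be approximated in operator norm and applied to an accessible vector in classical time $(th\log N/\varepsilon)^{O(\log t)}$ per query. Here $h$ bounds the Frobenius norms of the block majorants. The kernel need not be smooth or translation invariant.
* **Lower bound (Theorem 5.2).** For linear systems of condition number $\kappa$, the resulting exponent $O(\log\kappa)$ cannot be improved. In particular, the solver of [9] does give a superpolynomial query speedup.
* **Dependence on the decay rate (Corollary 5.3).** Among kernels bounded by $|x-y|^{-p}$, with the normalization of [9], a superpolynomial speedup occurs exactly when $p=d$.

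Our algorithm performs $\mathcal H$-matrix arithmetic on demand, evaluating only the few vectors that a query touches. Repeated doubling reaches degree $t$ in $O(\log t)$ rounds. The difficulty is to keep the overhead of each round polynomial, since a direct product of sampled representations squares both their rank and their sampling variance. We control the rank by multiplying a whole family of finite-range truncations at once. We control the variance by rebuilding the sampling distribution of every new vector.

| Method | Cost | Remark |
|---|---|---|
| Fast multipole with iteration [10, 11] | $N\operatorname{poly}(T,\log N)$ | smooth kernels |
| Low-rank dequantization [6, 7] | $\operatorname{poly}(N,T)$ | Frobenius norm can be $\Theta(\sqrt N)$ |
| Sampling random paths [13] | $2^{\operatorname{poly}(T)}\operatorname{polylog}N$ | exponential in the degree |
| Quantum [9, 3] | $T\operatorname{polylog}(NT)$ | |
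| This paper, classical algorithm | $(T\log N)^{O(\log T)}$ | |
| This paper, classical lower bound | $T^{\Omega(\log T)}$ | $\log^2N\le T\le2^{\sqrt{\log N}}$ |

**Table 1.** Cost of sampling the solution of a kernel system with $p=d$ to constant error. Here $T\geq\alpha\|K^{-1}\|$, and $\alpha$ is the normalization factor in (2). The first three rows apply general classical methods to this class.

Section 2 describes the matrices and the input model. Section 3 develops the arithmetic, and Section 4 uses it to dequantize matrix functions. Section 5 treats linear systems and the lower bound. Appendix A discusses earlier work, and Appendices B and C contain the deferred proofs.

## 2 Background in $\mathcal H$-matrices and the input model

### 2.1 Hierarchical splitting

Indices range over $X=\mathbb Z_n^d$, where $n=2^L$ and $N=n^d$. Implicit constants may depend on $d$, and on the decay exponent $p$ when there is one. We write $|x-y|$ for the cyclic $\ell^\infty$ distance and $\langle x-y\rangle=\max(1,|x-y|)$. A decay bound in the ordinary distance implies the same bound in the cyclic one, so non-periodic grids are included.

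For $0\le\ell\le L$, let $\mathcal D_\ell$ be the set of dyadic cubes of side $2^\ell$. Thus level $0$ is the finest. For $\sigma,\rho\in\mathcal D_\ell$, let $\operatorname{dist}(\sigma,\rho)$ be the distance between their centers in units of $2^\ell$. If the level-$\ell$ blocks of a matrix $M$ vanish whenever $\operatorname{dist}(\sigma,\rho)>R$, then

$$\|M\|\le(2R+1)^d\max_{\sigma,\rho}\|M^{\sigma\rho}\|.\tag{1}$$

The standard splitting assigns a pair $(x,y)$ to the largest level at which the cubes containing $x$ and $y$ have distance at least $2$. If there is no such level, the pair goes to level $0$. This partitions a matrix into blocks with $\operatorname{dist}(\sigma,\rho)\le3$. In a level-$\ell$ block we have $\langle x-y\rangle\ge2^\ell$.

### 2.2 Classical access to the blocks

We use a version of the oversampling access of [6] that respects the dyadic tree.

**Definition 2.1 (Access).** A vector $v$ is *accessible with weight $w$* if there is a nonnegative measure $\omega$ on $X$, called its *majorant*, such that

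* $|v(x)|^2\le\omega(x)$ for all $x$, and $\omega(X)\le w^2$;
* we can query each entry $v(x)$, and the mass $\omega(Q)$ of each dyadic cube $Q$.

A matrix block is accessible with weight $w$ if the same holds for a measure on pairs $(x,y)$, with queries to $\omega(Q\times Q')$ for dyadic cubes $Q,Q'$ of any sizes.

By descending the tree, $O(L)$ mass queries produce a sample from $\omega$ conditioned on any dyadic cube. A vector with entries at most $w/\sqrt N$ is accessible from an entry oracle alone, using a constant majorant. The partial sums used for quantum state preparation in [14, 15] also give access.

**Definition 2.2 (Hierarchical matrix).** A matrix $A$ is *hierarchical with weight $h$* if it is given as $A=\sum_{\ell=0}^LA^{(\ell)}$, where $A^{(\ell)}$ consists of blocks indexed by $\sigma,\rho\in\mathcal D_\ell$ with $\operatorname{dist}(\sigma,\rho)\le3$, and each block is accessible with weight $h$.

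This covers the two main constructions of [9].

*Decaying kernels.* Let $\mathcal K_p$ be the class of matrices with $|K_{xy}|\le\langle x-y\rangle^{-p}$, given by an entry oracle. With constant majorants, a level-$\ell$ block has weight $2^{\ell(d-p)}$. Put

$$\alpha=7^d\sum_{\ell=0}^L2^{\ell(d-p)}.\tag{2}$$

By (1), every sum of levels of $K$ has norm at most $\alpha$. Hence $K/\alpha$ is a contraction, and it is hierarchical with weight $1$. Up to a constant, $\alpha$ is the normalization factor of the block-encoding in [9, Section 4.1 and Appendix D.3]. That encoding uses $O(1)$ oracle calls and $\operatorname{polylog}(N/\varepsilon)$ gates.

*Low-rank blocks.* Suppose a block equals $\sum_i\lambda_iu_iv_i^\dagger$, where $u_i,v_i$ are accessible with weight $1$ and $\sum_i|\lambda_i|\le\beta$. Then $\beta\sum_i|\lambda_i|\,\omega_{u_i}\otimes\omega_{v_i}$ is a majorant of weight $\beta$. This is the normalization factor in [9, Lemma 3.4]. A query costs a factor of the rank.

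As is customary for quantum-inspired algorithms, time counts oracle queries, exact arithmetic operations and random draws.

## 3 Sampling arithmetic

All matrices in the algorithm are kept in the following form. For a cube $\sigma$ and a radius $R$, let $\sigma^*$ be the union of the cubes of the same level within distance $R$ of $\sigma$.

**Definition 3.1 (Chain).** A *chain* with parameters $(s,R,w)$, all at least $1$, is a sequence of matrices $B_\ell=\Delta_0+\dots+\Delta_\ell$ for $0\le\ell\le L$, where

$$\Delta_\ell=\sum_{\sigma\in\mathcal D_\ell}\sum_{i=1}^su_{\sigma,i}v_{\sigma,i}^\dagger.$$

The vectors $u_{\sigma,i}$ and $v_{\sigma,i}$ are supported in $\sigma^*$ and accessible with weight $w$. A query to the chain is a query to one of these vectors. The chain *represents* $B_L$. We set $B_{-1}=0$.

The identity is represented by a chain with parameters $(1,1,1)$. Adjoints are formed by exchanging $u$ and $v$, and linear combinations by concatenating terms. Each point lies in at most $(2R+1)^d$ of the sets $\sigma^*$ at a given level. So for vectors supported in these sets,

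$$\Big\|\sum_{\sigma\in\mathcal D_\ell}u_\sigma v_\sigma^\dagger\Big\|\le(2R+1)^d\max_\sigma\|u_\sigma\|\,\max_\sigma\|v_\sigma\|.\tag{3}$$

Each construction below is defined by a list of $N^{O(1)}\operatorname{poly}(\cdot)$ random estimates. An estimate fails with probability at most $\eta$, given that the earlier ones succeeded. The conclusions of the lemmas hold when no estimate fails. The notation $\operatorname{poly}(\cdot)$ always includes factors polynomial in $L$ and $\log(1/\eta)$.

The algorithm never runs through the whole list. It computes an estimate the first time that estimate is needed, and stores it. Its answers therefore have the same joint distribution as if all estimates had been made in advance.

We need four lemmas, which are proved in Appendix B. The first two are variants of standard tools [5, 16, 17].

**Lemma 3.2 (Inner products).** Let $b$ have majorant $\omega$, and let $v$ be a vector supported in a set $S$ whose entries can be queried. From $O(\theta^{-2}\log(1/\eta))$ samples of $\omega$ conditioned on $S$, one obtains a number $c$ with
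$$|c-v^\dagger b|\le\theta\,\|v\|\,\omega(S)^{1/2}.$$
If $v$ and $b$ have disjoint supports, then $c=0$.

**Lemma 3.3 (Low-rank approximation of a block).** Let $M$ be a block accessible with weight $h\ge1$, and let $0<\delta\le1$. Then $M$ is within $\delta$ in operator norm of a sum $\sum_{i\le s}u_iv_i^\dagger$ of accessible vectors supported on its rows and columns. The number $s$, the weights and the cost of a query are $\operatorname{poly}(h/\delta)$.

The next lemma is the main step. The weight of its output depends only on the norm of the output, however large the parameters of the chain are.

**Lemma 3.4 (Applying a chain).** Let $B$ be a chain with parameters $(s,R,w)$, and let $b$ be accessible with weight $w$. For $\ell\le L$ and $0<\delta\le1$, one can give access to a vector $y$ such that

1. $\|y-B_\ell b\|\le\delta$;
2. $y$ vanishes at distance $(2R+1)2^\ell$ or more from the support of $b$;
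3. $y$ has weight $2(\|y\|^2+1)^{1/2}$.

A query to $y$ costs $\operatorname{poly}(s,R,w,1/\delta)$ operations and queries to $B$ and $b$.

**Lemma 3.5 (Product of chains).** Let $B$ and $C$ be chains with parameters $(s,R,w)$ such that $\|B_\ell\|,\|C_\ell\|\le2$ for all $\ell$. For $0<\delta\le1$ there is a chain $E$ with parameters $(2s,4R,7w)$ such that $\|E_\ell-B_\ell C_\ell\|\le\delta$ for all $\ell$. A query to $E$ costs $\operatorname{poly}(s,R,w,1/\delta)$ operations and queries to $B$ and $C$.

The parameters of $E$ exceed those of its factors by constant factors only, and they do not depend on $\delta$. They will therefore stay polynomial over logarithmically many rounds.

## 4 Dequantizing functions of hierarchical matrices

### 4.1 Truncating the range

Lemma 3.5 needs all partial sums of a chain to be bounded. The partial sums of the standard splitting can have much larger norm than the matrix itself, so we use a smoother truncation.

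Let $\tau_\ell(x,y)$ be the probability that $x+a$ and $y+a$ lie in the same cube of $\mathcal D_\ell$, for a uniformly random $a\in X$. Then $\tau_L=1$. For $\ell<L$, it is the product over the coordinates of $\max(0,1-|x_i-y_i|/2^\ell)$. With $\tau_{-1}=0$, we have

$$0\le\tau_{\ell-1}\le\tau_\ell\le1,\qquad1-\tau_\ell(x,y)\le d\,|x-y|\,2^{-\ell},\qquad\tau_\ell(x,y)=0\ \text{ if }|x-y|\ge2^\ell.$$

Define $A_\ell=A\circ\tau_\ell$, the entrywise product. This is an average of block-diagonal compressions of $A$. Hence $\|A_\ell\|\le\|A\|$ for every $\ell$, and $A_L=A$.

**Lemma 4.1 (From a hierarchical matrix to a chain).** Let $A$ be hierarchical with weight $h\ge1$, and let $0<\delta\le1$. There is a chain $B$ with $\|B_\ell-A_\ell\|\le\delta$ for all $\ell$. Its parameters and query cost are $\operatorname{poly}(h/\delta)$.

*Proof.* Write
$$A_\ell-A_{\ell-1}=\sum_jA^{(j)}\circ(\tau_\ell-\tau_{\ell-1}).$$
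Every summand vanishes outside the level-$\ell$ blocks with $\operatorname{dist}(\sigma,\rho)\le1$.

Fix an integer $m\ge0$ and consider a level $j<\ell-m$. On the support of $A^{(j)}$ we have $|x-y|<4\cdot2^j$, so
$$0\le\tau_\ell-\tau_{\ell-1}\le1-\tau_{\ell-1}\le8d\,2^{j-\ell}.$$
Each level-$j$ block of this summand thus has Frobenius norm at most $8dh\,2^{j-\ell}$. By (1), these summands have total norm at most $8d\,7^dh\,2^{-m}$. Choose $2^m=O(hL/\delta)$ so that this is at most $\delta/(2L+2)$, and discard them.

A level-$\ell$ block of the remainder is a sum of at most $J=2\cdot7^d2^{md}+L$ blocks of $A$, each restricted to that block and multiplied entrywise by known numbers in $[0,1]$. By Cauchy–Schwarz, $J$ times the sum of their restricted majorants is a majorant, of weight at most $Jh$.

Apply Lemma 3.3 to each such block with error $3^{-d}\delta/(2L+2)$, and let $\Delta_\ell$ be the sum of the approximations. It has the form of Definition 3.1 with $R=1$. By (1), it is within $\delta/(L+1)$ of $A_\ell-A_{\ell-1}$. Summing over levels proves the claim. ∎

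### 4.2 Products and polynomial transformations

Write a polynomial as $P(x)=P_0(2x^2-1)+xP_1(2x^2-1)$, and define
$$P(A)=P_0(H)+A\,P_1(H),\qquad H=2A^\dagger A-I.$$
When $P$ is even or odd, this is the singular value transformation of [2]. When $A$ is Hermitian, it is the usual matrix polynomial. If $\|A\|\le1$ and $|P|\le1$ on $[-1,1]$, then $\|P(A)\|\le2$.

**Theorem 4.2 (Dequantization).** Let $t\ge2$, $h\ge1$ and $0<\varepsilon\le1/2$, and put $\Lambda=th\log N/\varepsilon$. Let $M$ be one of the following.

* (a) $P(A)$, where $A$ is hierarchical with weight $h$, $\|A\|\le1$, and $P$ has degree at most $t$ with $|P|\le1$ on $[-1,1]$.
* (b) A product of $t$ matrices, each hierarchical with weight $h$ and of norm at most $1$.

Let $b$ be a unit vector accessible with weight $h$. A randomized classical algorithm, with success probability at least $1-\varepsilon$, gives access to

1. a chain with parameters $\operatorname{poly}(\Lambda)$ that represents a matrix within $\varepsilon$ of $M$ in operator norm;
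2. a vector $y$ of weight $6$ with $\|y-Mb\|\le\varepsilon$.

There is no preprocessing, and each query takes time $\Lambda^{O(\log t)}$.

*Proof.* Consider (a). Let $\mathcal T_m$ be the Chebyshev polynomials. The even and odd parts of $P$ are bounded by $1$ on $[-1,1]$. Hence $|P_0|\le1$ there, and Markov's inequality gives $|P_1|\le t^2$. So $P(A)$ is a linear combination of the matrices $\mathcal T_m(H)$ and $A\mathcal T_m(H)$ for $m\le t$, with coefficients of modulus at most $2t^2$.

We compute these matrices in $q=\lceil\log_2t\rceil+2$ rounds. The first round forms $H$. Each of the next $\lceil\log_2t\rceil$ rounds doubles the available degree through
$$\mathcal T_m(H)=2\,\mathcal T_{\lceil m/2\rceil}(H)\,\mathcal T_{\lfloor m/2\rfloor}(H)-\mathcal T_{m\bmod2}(H).$$
The last round multiplies by $A$. Every step has the form $UV$ or $2UV-W$, where $U,V,W$ are already available.

We run these steps on chains, starting from Lemma 4.1 and using Lemma 3.5, both with error $\delta$. The *target* of a chain at level $\ell$ is the same expression evaluated exactly on $A_\ell$. Since $\|A_\ell\|\le1$, the matrix $2A_\ell^\dagger A_\ell-I$ is Hermitian with spectrum in $[-1,1]$. Therefore every target is a contraction.

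*Error.* Suppose all chains built so far are within $e$ of their targets at every level, where $\delta\le e\le1$. Their partial sums have norm at most $2$, so Lemma 3.5 applies. A product is within $3e+\delta$ of its target, and a step $2UV-W$ is within $2(3e+\delta)+e\le9e$. After $q$ rounds the error is at most $9^q\delta=O(t^4\delta)$. After the final linear combination it is $O(t^7\delta)$. Take $\delta=c\,\varepsilon/t^7$ for a small constant $c$. Then $e\le1$ throughout, and the level-$L$ matrix is within $\varepsilon/2$ of $P(A)$.

*Parameters.* The initial parameters are $\operatorname{poly}(\Lambda)$. One round multiplies $s$, $R$ and $w$ by at most $3$, $4$ and $14$. The final combination multiplies them by $\operatorname{poly}(t)$. So they remain $\operatorname{poly}(\Lambda)$.

*Time.* A query to a chain from one round makes $\operatorname{poly}(\Lambda)$ queries to chains from earlier rounds. The degree of this polynomial is the same in every round. A query to the last chain therefore costs $\Lambda^{O(q)}$.

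Now apply Lemma 3.4 to $b$ with error $\varepsilon/2$. The resulting vector satisfies $\|y\|\le5/2$, so it has weight at most $6$. In total there are $N^{O(1)}\operatorname{poly}(\Lambda)$ estimates, and $N\le2^\Lambda$. Taking $\eta=2^{-C\Lambda}$ for a large constant $C$ makes the total failure probability at most $\varepsilon$.

For (b), multiply the factors along a balanced binary tree. The targets are products of contractions, and the same analysis applies. ∎

The error recursion, applied to exact evaluations, also shows that for contractions $A$ and $A'$,

$$\|P(A)-P(A')\|=O(t^7)\,\|A-A'\|.\tag{4}$$

**Remark (Reading the output).** Draw $x$ from the majorant $\omega$ of $y$, and accept it with probability $|y(x)|^2/\omega(x)$. This samples from $|y(x)|^2/\|y\|^2$ in $O(\|y\|^{-2})$ expected trials. The block-encoding circuit pays a similar post-selection cost. Lemma 3.2 estimates the overlap of $y$ with any unit vector whose entries can be queried.

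### 4.3 Polynomially decaying kernels with $p\ne d$

When $p\ne d$, the sum (2) is geometric, and only the finest or only the coarsest levels matter. The problem then reduces to the short-range or low-rank setting of [8] or [6].

**Proposition 4.3.** Let $K\in\mathcal K_p$ with $p\neq d$, and let $A=K/\alpha$. Then Theorem 4.2(a) holds with time $\operatorname{poly}(\Lambda)$ per query.

*Proof.* Let $A'$ keep the levels $\ell<m$ if $p>d$, and the levels $\ell\ge L-m$ if $p<d$. By (1) and (2), $A'$ is a contraction and $\|A-A'\|\le2^{-m|p-d|}$. By (4), we may replace $A$ by $A'$ for some $m$ with $2^m=\operatorname{poly}(t/\varepsilon)$. It suffices to represent an approximation of $P(A')$ by a chain of polynomial query cost, and then apply Lemma 3.4 once.

If $p>d$, the entries of $P(A')$ vanish beyond distance $4t2^m$. Each row can be computed exactly in polynomial time. The rows form a chain concentrated at level $0$, with parameters $(1,4t2^m,2)$.

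If $p<d$, the whole of $A'$ is a single block with a constant majorant of weight $2^{mp}$. Lemma 3.3 approximates it by $ZJZ^\dagger$, where $Z$ has polynomially many accessible columns and $\|J\|=1$.

Use Lemma 3.2 to find a Hermitian estimate of $G=Z^\dagger Z$ with error $\gamma$ in norm, and add $2\gamma I$. The result $\hat G$ satisfies $\gamma I\preceq\hat G-G\preceq3\gamma I$. It is the exact Gram matrix of the matrix $\hat Z$ obtained by appending the rows of $(\hat G-G)^{1/2}$ to $Z$. For any inverse-polynomial $\delta$, we can choose the accuracies to be inverse polynomial so that $\|\hat ZJ\hat Z^\dagger-A'\oplus0\|\le\delta$. Then $\hat A=\hat ZJ\hat Z^\dagger/(1+\delta)$ is a contraction within $2\delta$ of $A'\oplus0$.

Expanding the polynomial gives $P(\hat A)=P(0)I+\hat ZY\hat Z^\dagger$, where $Y$ is computed from $\hat G$ and $J$ in polynomial time. Since $\hat G\succeq\gamma I$, we have $\|Y\|\le3/\gamma$. Restricting to the original coordinates and using (4), we find that $P(0)I+ZYZ^\dagger$ is within $O(t^7\delta)$ of $P(A')$. This is a chain concentrated at levels $0$ and $L$. ∎

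## 5 Applications

The *solution distribution* of a system $Af=b$ is $|f(x)|^2/\|f\|^2$. It is the outcome distribution of measuring the state returned by a quantum solver.

### 5.1 Classical algorithm for hierarchical linear systems

**Corollary 5.1.** Let $A$ be hierarchical with weight $h\ge1$, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, where $\kappa\ge2$. Let $b$ be a unit vector accessible with weight $h$. For $\varepsilon\le1/4$, the solution distribution can be sampled to total variation error $\varepsilon$ in classical time
$$(\kappa h\log N/\varepsilon)^{O(\log\kappa+\log\log(1/\varepsilon))}.$$

*Proof.* Let $m=\lceil\kappa^2\ln(8\kappa/\varepsilon)\rceil$ and
$$P(x)=\frac{1-(1-x^2)^m}{x\sqrt m}.$$
This is an odd polynomial of degree $2m-1$. It is bounded by $1$ on $[-1,1]$, because its numerator is at most $\min(1,mx^2)$. Moreover,
$$\|\sqrt m\,P(A^\dagger)-A^{-1}\|\le\kappa e^{-m/\kappa^2}\le\varepsilon/8.$$

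Apply Theorem 4.2 to $A^\dagger$ with accuracy $\varepsilon/(8\sqrt m)$. Then $\|\sqrt m\,y-A^{-1}b\|\le\varepsilon/4$, while $\|A^{-1}b\|\ge1$. The normalized vectors therefore differ by at most $\varepsilon/2$, and their distributions differ by at most $\varepsilon/2$ in total variation. Since $\|y\|^2\ge1/(4m)$, rejection sampling succeeds within $O(m\log(1/\varepsilon))$ trials except with probability $\varepsilon/4$. ∎

For bounded $\kappa$ and constant error, this is polynomial in $h\log N$. When $\kappa$, $h$ and $1/\varepsilon$ are all polylogarithmic in $N$, it is $\exp(O((\log\log N)^2))$.

### 5.2 A matching lower bound

**Theorem 5.2 (Lower bound).** There is a constant $r_0$ with the following property. Let $r\ge r_0$ be a power of $4$, let $k\ge1$, and let $N\ge4(4r)^k$. There is a family of real matrices with
$$\|A\|\le1,\qquad\|A^{-1}\|\le4^{k+2},\qquad|A_{xy}|\le2^{d+3}\sqrt r\,\langle x-y\rangle^{-d},$$
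and a fixed unit vector $b$, uniform on half of the grid, such that every classical algorithm that samples the solution distribution to error $1/10$ makes at least $r^{k/16}$ entry queries on some member of the family.

The moduli $|A_{xy}|$ are the same for all members. The bound therefore also holds with sample-and-query access to $A$.

The proof is in Appendix C. It places one level of a recursive Forrelation problem at each of $k$ length scales. Each level doubles the quantum evolution time and multiplies the classical cost by a power of $r$. In the notation of Corollary 5.1, the bound is $h^{\Omega(\log\kappa)}$, so the exponent there is optimal at constant error.

Now let $K\in\mathcal K_p$ satisfy $\alpha\|K^{-1}\|\le T$, with $T\ge2$. Given a circuit preparing $b$, the solver of [9, 3] produces the solution state to constant error with $O(T)$ calls to the block-encoding, in time $T\operatorname{polylog}(NT)$.

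**Corollary 5.3 (The speedup for decaying kernels).** Fix $d$ and $p>0$. Consider sampling the solution distribution of $Kf=b$ to error $1/10$, where $K$ is as above and the unit vector $b$ is accessible with weight $O(1)$.

1. If $p\ne d$, classical time $\operatorname{poly}(T,\log N)$ suffices.
2. If $p=d$, classical time $(T\log N)^{O(\log T)}$ suffices.
3. If $p=d$, $N$ is large and $\log^2N\le T\le2^{\sqrt{\log N}}$, the worst-case classical query complexity is $T^{\Theta(\log T)}$.

*Proof.* Part 2 is Corollary 5.1 for $K/\alpha$. Part 1 follows from the same proof, using Proposition 4.3 in place of Theorem 4.2.

For part 3, the upper bound is part 2. For the lower bound, take $r=4^k$ in Theorem 5.2 and set $K=2^{-(d+3+k)}A$. Then $K\in\mathcal K_d$ and $\alpha\|K^{-1}\|\le2^{d+7}8^k\alpha$. Choose the largest $k$ for which the right side is at most $T$. Since $\alpha=O(\log N)=O(\sqrt T)$,
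$$\tfrac16\log_2T-O(1)\le k\le\tfrac13\log_2T.$$
For large $N$ this gives $r\ge r_0$ and $4(4r)^k=2^{2+2k+2k^2}\le N$. The theorem then yields $2^{k^2/8}=T^{\Omega(\log T)}$ queries. ∎

At one end of this range, the quantum time is $\operatorname{polylog}N$ and the classical cost is $(\log N)^{\Theta(\log\log N)}$. At the other end, the quantum time is $2^{O(\sqrt{\log N})}$ and the classical cost is $N^{\Omega(1)}$.

### 5.3 Notes on scope

Theorem 4.2 is stated in terms of $\|A\|$ and $h$, so it applies however the matrix is block-encoded. It gives no useful bound when $h$ is a power of $N$. That happens for oscillatory matrices such as the Fourier transform, whose norm is far below the normalization (2). It also does not cover the generalized splitting of [9, Proposition 4.5], which has no underlying geometry.

The simulation concerns products and polynomials of hierarchical matrices, read out by sampling or overlaps at inverse-polynomial accuracy. It does not cover arbitrary quantum circuits applied before or after them. The constant in the exponent is large, and we do not propose the algorithm as a practical solver.

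## 6 Conclusion

In fixed dimension, hierarchical matrices of small weight lie strictly between the classes that can be dequantized in polynomial time and general sparse matrices. Polynomial transformations of them can be simulated with quasi-polynomial overhead, and that overhead is sometimes necessary. For decaying kernels with the normalization of [9], it is necessary only at $p=d$, where all length scales contribute equally.

Our hard instances use an oracle-specified modulation of the kernel, as the model of [9] allows. It remains open whether the same separation holds for a fixed kernel such as $1/|x-y|$ on a line, when only the diagonal entries come from an oracle.

## References

1. A. W. Harrow, A. Hassidim, S. Lloyd. Quantum algorithm for linear systems of equations. *Phys. Rev. Lett.* 103, 150502 (2009).
2. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.
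3. P. C. S. Costa, D. An, Y. R. Sanders, Y. Su, R. Babbush, D. W. Berry. Optimal scaling quantum linear-systems solver via discrete adiabatic theorem. *PRX Quantum* 3, 040303 (2022).
4. A. Montanaro, C. Shao. Quantum and classical query complexities of functions of matrices. STOC 2024.
5. E. Tang. A quantum-inspired classical algorithm for recommendation systems. STOC 2019.
6. N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. *J. ACM* 69 (2022).
7. A. Bakshi, E. Tang. An improved classical singular value transformation for quantum machine learning. SODA 2024.
8. K. Sakamoto, K. Fujii. On the quantum computational complexity of classical linear dynamics with geometrically local interactions: dequantization and universality. arXiv:2505.10445.
9. Q. T. Nguyen, B. T. Kiani, S. Lloyd. Block-encoding dense and full-rank kernels using hierarchical matrices: applications in quantum numerical linear algebra. *Quantum* 6, 876 (2022).
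10. L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.* 73 (1987).
11. W. Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I. *Computing* 62 (1999).
12. K. Tang, J. Lai. Beyond sparsity: quantum block encoding for dense matrices via hierarchically low rank compression. arXiv:2602.09745.
13. G. E. Forsythe, R. A. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4 (1950).
14. L. Grover, T. Rudolph. Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.
15. I. Kerenidis, A. Prakash. Quantum recommendation systems. ITCS 2017.
16. A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* 51 (2004).
17. P. Drineas, R. Kannan, M. W. Mahoney. Fast Monte Carlo algorithms for matrices III. *SIAM J. Comput.* 36 (2006).
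18. S. Chakrabarti, D. Herman, J. L. Kim, G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.
19. S. Gharibian, F. Le Gall. Dequantizing the quantum singular value transformation. STOC 2022.
20. G. Beylkin, R. Coifman, V. Rokhlin. Fast wavelet transforms and numerical algorithms I. *Comm. Pure Appl. Math.* 44 (1991).
21. A. Cortinovis, D. Kressner, S. Massei. Divide-and-conquer methods for functions of matrices with banded or hierarchical low-rank structure. *SIAM J. Matrix Anal. Appl.* 43 (2022).
22. M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43 (1986).
23. E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Comput.* 26 (1997).
24. B. Zhan, S. Kimmel, A. Hassidim. Super-polynomial quantum speed-ups for Boolean evaluation trees with hidden structure. arXiv:1101.0796.
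25. S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.
26. U. Girish, R. Servedio. Forrelation is extremally hard. arXiv:2508.02514.
27. D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max conflict complexity. arXiv:1811.10752.

## Appendix A. Prior work on dequantization and hierarchical arithmetic

Low-rank dequantization [5–7] takes time polynomial in the Frobenius norm of the normalized matrix, and sharp polynomial separations in that setting are given in [18]. We use sketching only inside individual blocks. For general sparse matrices, the algorithm of [19] is exponential in the degree, and exponential dependence is necessary [4]. Sakamoto and Fujii [8] obtain polynomial dependence when interactions have short range and neighborhoods grow polynomially. At $p=d$, truncating a kernel to relative error $\delta$ can require range $n^{1-O(\delta)}$, so their method does not reach this case.

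Computing inverses and other functions by repeated multiplication in a compressed format goes back to [20, 11]. Writing a matrix function as a sum of low-rank corrections across scales is the basis of [21]. These algorithms form the whole result and take at least linear time. The last step in the proof of Lemma 3.4 follows the reduction from sampling to approximate counting in [22].

Recursive composition produces quasi-polynomial separations in [23, 24]. Our inner problem is the extremal case [26] of Forrelation [25], and we use the composition theorem of [27]. Encoding a computation in $(I-W)^{-1}$ follows [1]. What is added here is an embedding that respects the decay $|x-y|^{-d}$ at a cost independent of the recursion depth.

## Appendix B. Details of the sampling arithmetic

### B.1 Proof of Lemma 3.2

If $\omega(S)=0$, return $0$. Otherwise draw $x$ from $\omega$ conditioned on $S$, and form
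$$\overline{v(x)}\,b(x)\,\omega(S)/\omega(x).$$
Its mean is $v^\dagger b$, and its second moment is at most $\omega(S)\|v\|^2$. Take a median of means of the real and imaginary parts. If the supports are disjoint, every sample is zero. ∎

### B.2 Proof of Lemma 3.3

We use a consequence of the bounded differences inequality. The average of $s$ independent copies of a random matrix of Frobenius norm at most $\beta$ is within $\beta(1+\sqrt{2\ln(1/\eta)})/\sqrt s$ of its mean, except with probability $\eta$.

If the majorant $\omega$ is zero, then $M=0$. Otherwise scale $\omega$ to have mass exactly $h^2$, and put $\zeta=\delta/4$.

Draw columns $y_1,\dots,y_{s_1}$ from the column marginal $\pi$ of $\omega/h^2$. Let $C$ have columns $M_{\cdot,y_i}/\sqrt{s_1\pi(y_i)}$. Each has a majorant of mass $h^2/s_1$, so $\|C\|_F\le h$. The matrix $CC^\dagger$ is an average of terms of Frobenius norm at most $h^2$ with mean $MM^\dagger$. For $s_1=\operatorname{poly}(h/\delta)$, we get $\|CC^\dagger-MM^\dagger\|\le\zeta^2$.

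Let $\Pi=CC^\dagger(CC^\dagger+\zeta^2I)^{-1}$. Then
$$\|(I-\Pi)M\|^2\le\|(I-\Pi)CC^\dagger(I-\Pi)\|+\zeta^2\le\tfrac54\zeta^2,$$
and $\Pi M=C(C^\dagger C+\zeta^2I)^{-1}C^\dagger M$.

Next let $Z=[\,C\ \ M\,]$. Its squared row norms are bounded by the sum of the column majorants of $C$ and the row marginal of $\omega$. This measure has mass $2h^2$, and we can evaluate it and sample from it. Draw $s_2$ rows from its normalization $\pi'$, and let $S$ select these rows and divide row $x$ by $\sqrt{s_2\pi'(x)}$. Then $(SZ)^\dagger SZ$ is an average of terms of Frobenius norm at most $2h^2$ with mean $Z^\dagger Z$. For $s_2=\operatorname{poly}(h/\gamma)$, it is within $\gamma$ of that mean.

Define
$$\tilde M=C\,Y\,(SM),\qquad Y=\big((SC)^\dagger SC+\zeta^2I\big)^{-1}(SC)^\dagger.$$
The resolvent identity gives $\|\tilde M-\Pi M\|\le h(\gamma\zeta^{-2}+\gamma\zeta^{-4}h^2)$. Choose $\gamma$ inverse polynomial so that this is at most $\delta/2$. Then $\|\tilde M-M\|\le\delta$.

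The matrix $Y$ is explicit and has norm at most $1/(2\zeta)$. The columns of $C$ and the rows of $SM$ are accessible with weight at most $2h$, using slices of $\omega$. So $\tilde M$ is a sum of $s_1s_2$ rank-one terms of the required form. ∎

### B.3 Proof of Lemma 3.4

Let $\omega$ be the majorant of $b$. Put $D=(2R+1)^d$ and $J=(L+1)(s+1)D$.

**The entries.** For every cube $\sigma$ of level at most $\ell$ and every $i\le s$, use Lemma 3.2 with $S=\sigma^*$ and $\theta=\delta/(Jw^3)$. This gives an estimate $c_{\sigma,i}$ of $v_{\sigma,i}^\dagger b$ with error $e_{\sigma,i}$, where
$$|e_{\sigma,i}|\le\theta w\,\omega(\sigma^*)^{1/2},\qquad|c_{\sigma,i}|\le2w\,\omega(\sigma^*)^{1/2}.$$
Define
$$y=\sum_{j\le\ell}\sum_{\sigma\in\mathcal D_j}\sum_{i=1}^sc_{\sigma,i}u_{\sigma,i}.$$
At most $J$ terms are supported at any given point, so an entry of $y$ has polynomial cost.

For fixed $j$ and $i$, bounded overlap gives
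$$\Big\|\sum_{\sigma\in\mathcal D_j}e_{\sigma,i}u_{\sigma,i}\Big\|^2\le Dw^2\cdot\theta^2w^2\sum_{\sigma\in\mathcal D_j}\omega(\sigma^*)\le D^2\theta^2w^6.$$
Summing over $j$ and $i$ proves property 1. A coefficient $c_{\sigma,i}$ vanishes unless $\sigma^*$ meets the support of $b$. Since $\sigma^*$ has diameter less than $(2R+1)2^\ell$, property 2 follows.

**A loose majorant.** For $1\le i\le s$, let $\pi_{\sigma,i}$ be the majorant of $u_{\sigma,i}$, restricted to $\sigma^*$ and normalized to a probability measure. If that restriction is zero, use the uniform distribution on $\sigma$. In both cases $|u_{\sigma,i}|^2\le w^2\pi_{\sigma,i}$. Also let $\pi_{\sigma,0}$ be uniform on $\sigma$. Define
$$\mu=\sum_{j=0}^L\mu_j,\qquad\mu_j=\sum_{\sigma\in\mathcal D_j}\omega(\sigma^*)\sum_{i=0}^s\pi_{\sigma,i}.$$

We have $\mu(X)\le Jw^2$, and Cauchy–Schwarz gives $|y|^2\le4Jw^4\mu$. The term $\pi_{Q,0}$ ensures that

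$$\mu(Q)\ge\omega(Q^*)\quad\text{for every dyadic cube }Q.\tag{5}$$

Now put
$$\nu=|y|^2+\frac{\mu}{Jw^2}.$$
Then $\nu\ge|y|^2$ and $\nu(X)\le\|y\|^2+1$. On the support of $\mu$, the density $f=\nu/\mu$ lies between $1/(Jw^2)$ and $5Jw^4$. It can be evaluated at a point at polynomial cost.

**Estimating the masses of $\nu$.** Fix $Q\in\mathcal D_k$. We estimate $\nu(Q)=\sum_j\int_Qf\,d\mu_j$ one level at a time.

For $j\ge k$, at most $D(s+1)$ terms of $\mu_j$ meet $Q$. Each has a computable mass on $Q$, which is at most $\mu(Q)$, and each can be sampled conditionally on $Q$. Averaging $f$ over such samples estimates the contribution of the term to additive error $\xi\mu(Q)$, at cost $\operatorname{poly}(J,w,1/\xi)$.

For $j<k$, there may be very many terms, so we sample them as well. If $\sigma\in\mathcal D_j$ and $\sigma^*$ meets $Q$, then $\sigma^*\subseteq Q^*$, because $2R\cdot2^j\le R\cdot2^k$. If $\omega(Q^*)=0$, the contribution is therefore zero. Otherwise proceed as follows.

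1. Draw $z$ from $\omega$ conditioned on $Q^*$.
2. Choose $\sigma\in\mathcal D_j$ uniformly among the cubes with $z\in\sigma^*$. Their number $D_j\le D$ does not depend on $z$.
3. Choose $i\in\{0,\dots,s\}$ uniformly, and draw $x$ from $\pi_{\sigma,i}$.

A cube $\sigma$ for which $\sigma^*$ meets $Q$ is chosen with probability $\omega(\sigma^*)/(D_j\,\omega(Q^*))$. Hence
$$\int_Qf\,d\mu_j=(s+1)\,D_j\,\omega(Q^*)\;\mathbb E\big[\mathbf 1_Q(x)f(x)\big].$$
By (5) and Hoeffding's inequality, this too can be estimated to additive error $\xi\mu(Q)$ at cost $\operatorname{poly}(J,w,1/\xi)$.

At most $J$ quantities are being added, and $\nu(Q)\ge\mu(Q)/(Jw^2)$. An inverse-polynomial $\xi$ therefore gives an estimate with
$$e^{-\vartheta}\nu(Q)\le\hat\nu(Q)\le e^{\vartheta}\nu(Q),\qquad\vartheta=\frac1{4L+2}.$$

**The new majorant.** The estimates $\hat\nu$ need not be additive, so we use them only to divide mass among children. Set $\omega'(X)=2\hat\nu(X)$. For a child $Q'$ of $Q$, set
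$$\omega'(Q')=\omega'(Q)\,\frac{\hat\nu(Q')}{\sum_{Q''\text{ child of }Q}\hat\nu(Q'')},$$
with $0/0=0$. This defines a measure, and each of its dyadic masses is computed from $O(L)$ estimates.

Whenever $\nu(Q)>0$, the ratio above is at least $e^{-2\vartheta}\nu(Q')/\nu(Q)$. Multiplying along the path from $X$ to a point $x$ gives
$$\omega'(x)\ge2e^{-(2L+1)\vartheta}\nu(x)\ge|y(x)|^2.$$
Finally, $\omega'(X)\le4\nu(X)\le4(\|y\|^2+1)$, which is property 3. ∎

### B.4 Proof of Lemma 3.5

Let $\Delta^B_\ell$ and $\Delta^C_\ell$ be the increments of the two chains. Then
$$B_\ell C_\ell-B_{\ell-1}C_{\ell-1}=\Delta_\ell^BC_\ell+B_{\ell-1}\Delta_\ell^C.$$
Each term $uv^\dagger$ of $\Delta^B_\ell$ contributes $u(C_\ell^\dagger v)^\dagger$, and each term $uv^\dagger$ of $\Delta^C_\ell$ contributes $(B_{\ell-1}u)v^\dagger$. This makes $2s$ terms per cube.

Replace each vector $C_\ell^\dagger v$ or $B_{\ell-1}u$ by the output of Lemma 3.4 with error
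$$\delta'=\frac{\delta}{2s(L+1)(8R+1)^dw}.$$
The exact and approximate vectors are both supported within $3R+1\le4R$ cubes of the cube to which the term belongs. An approximate vector has norm at most $2w+1\le3w$, and hence weight at most $2(9w^2+1)^{1/2}\le7w$.

The new terms define a chain $E$ with parameters $(2s,4R,7w)$. By (3), each increment is wrong by at most $2s(8R+1)^dw\delta'=\delta/(L+1)$. Summing the increments gives the result. ∎

## Appendix C. Proof of the lower bound

### C.1 The query problem

Write $r=2^{2m}$, and let $\mathsf H_{yx}=r^{-1/2}(-1)^{x\cdot y}$ be the Hadamard matrix on $\mathbb F_2^{2m}$. The partial function $F$ takes two sign vectors $f,g\in\{\pm1\}^r$, with the promise $g=\pm\mathsf Hf$, and returns the sign. Let $\mathsf R_\epsilon$ denote randomized query complexity with error $\epsilon$. The following bound is due to Girish and Servedio [26], up to the constant. We include a proof.

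**Lemma C.1.** $\mathsf R_{1/3}(F)\ge r^{1/4}/2$.

*Proof.* Choose uniformly and independently an invertible matrix $M$ over $\mathbb F_2$, a vector $c\in\mathbb F_2^m$, a function $\psi:\mathbb F_2^m\to\mathbb F_2$, and a sign $\varsigma$. Write $Mx=(x_1,x_2)$ and $M^{-\mathsf T}y=(y_1,y_2)$, so that $x\cdot y=x_1\cdot y_1+x_2\cdot y_2$. Define
$$f(x)=(-1)^{x_1\cdot(x_2+c)+\psi(x_2)},\qquad g(y)=\varsigma\,(-1)^{y_2\cdot(y_1+c)+\psi(y_1+c)}.$$
Summing first over $x_1$ shows that $g=\varsigma\mathsf Hf$.

Each query reads $\psi$ at one point. Any two distinct fixed queries read the same point with probability at most $2^{-m}$ over $(M,c)$. Until such a collision occurs, the answers are independent uniform signs.

Couple a $q$-query algorithm with an experiment in which all answers are independent uniform signs, so that the two agree until the first collision. In that experiment the transcript is independent of $(M,c,\varsigma)$. The success probability is therefore at most $\frac12+\frac12q^22^{-m}$. Success probability $2/3$ requires $q^2\ge2^m/3$. ∎

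Let $F^{(k)}$ be the composition of $F$ along a complete $2r$-ary tree of depth $k$, with the promise imposed at every internal vertex. We use the following theorem [27, Corollary 1]. For every relation $\Phi$ and every partial Boolean function $\Gamma$,
$$\mathsf R_{1/3}(\Phi\circ\Gamma)=\Omega\big(\mathsf R_{4/9}(\Phi)\,\mathsf R_{1/3}(\Gamma)^{1/2}\big).$$

Take $\Phi=F^{(k-1)}$ and $\Gamma=F$. Majority voting shows $\mathsf R_{4/9}(\Phi)=\Omega(\mathsf R_{1/3}(\Phi))$. By induction, there is an absolute constant $c_0>0$ such that

$$\mathsf R_{1/3}(F^{(k)})\ge(c_0r^{1/8})^k\ge r^{k/16}\qquad\text{for }r\ge r_0.\tag{6}$$

### C.2 Evaluating the tree by a nilpotent contraction

Give each vertex $v$ two orthonormal basis vectors $\mathrm{in}_v$ and $\mathrm{out}_v$, called *ports*. Label the children of an internal vertex $v$ by $v0x$ and $v1y$, for $x,y\in\mathbb F_2^{2m}$. For internal $v$, define
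$$W\,\mathrm{in}_v=r^{-1/2}\sum_x\mathrm{in}_{v0x},\qquad W\,\mathrm{out}_{v0x}=\sum_y\mathsf H_{yx}\,\mathrm{in}_{v1y},\qquad W\,\mathrm{out}_{v1y}=r^{-1/2}\,\mathrm{out}_v.$$
For a leaf $v$ with input sign $z_v$, put $W\,\mathrm{in}_v=z_v\,\mathrm{out}_v$. Finally, put $W\,\mathrm{out}_{\rm root}=0$.

These rules define blocks with disjoint sets of source ports and disjoint sets of target ports. Each block has norm $1$, so $\|W\|\le1$.

Let $t_0=1$ and $t_j=2t_{j-1}+3$, so that $t_j=2^{j+2}-3$. The ports can be assigned times in $\{0,\dots,t_k\}$ so that $W$ advances time by one. The input port of the root has time $0$, and its output port is the only port with time $t_k$. In particular, $W^{t_k+1}=0$.

If $v$ has height $j$ and value $z_v$, then

$$W^{t_j}\,\mathrm{in}_v=z_v\,\mathrm{out}_v.\tag{7}$$

This holds for leaves by definition. For an internal vertex, let $f$ and $g$ list the values of its two groups of children. By induction, the state passes successively through
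$$r^{-1/2}\sum_xf(x)\,\mathrm{out}_{v0x},\qquad r^{-1/2}\sum_yg(y)(\mathsf Hf)(y)\,\mathrm{out}_{v1y},\qquad r^{-1}(g^{\mathsf T}\mathsf Hf)\,\mathrm{out}_v.$$
The last coefficient is $F(f,g)=z_v$.

### C.3 Embedding in a decaying kernel

Order the grid by interleaving the binary digits of the coordinates. A dyadic interval of length $\lambda$ in this order is a box with sides at most $2\lambda^{1/d}$. Any two of its points satisfy $|x-y|^d\le2^d\lambda$, also in the non-periodic distance.

Assign a dyadic interval to each vertex, starting with the whole grid for the root. If $v$ has an interval of length $\lambda$, the first quarter is the *zone* of $\mathrm{in}_v$ and the second quarter is the zone of $\mathrm{out}_v$. The remaining half is divided equally among the children, so each child gets length $\lambda/(4r)$. This is possible because $N\ge4(4r)^k$.

All zones are disjoint. Identify each port with the normalized indicator of its zone, and extend $W$ by zero on the orthogonal complement of the ports. Write $\phi_{\rm in}$ and $\phi_{\rm out}$ for the ports of the root. With $\theta=2^{-k-1}$, set
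$$A=\tfrac12(I-W)\big(I-(1-\theta)\phi_{\rm out}\phi_{\rm out}^{\mathsf T}\big)=\tfrac12\big(I-W-(1-\theta)\phi_{\rm out}\phi_{\rm out}^{\mathsf T}\big).$$
The second form uses $W\phi_{\rm out}=0$. The first form gives
$$\|A\|\le1,\qquad\|A^{-1}\|\le2(t_k+1)/\theta\le4^{k+2}.$$

The rules for a vertex with an interval of length $\lambda$ produce entries inside that interval only. Their moduli are

* $8/\lambda$ between the vertex and a child;
* $16\sqrt r/\lambda$ between two children;
* $4/\lambda$ at a leaf.

The rank-one correction has entries at most $4/N$. No two of these contributions share a position, and the diagonal entries of $A$ are at most $1/2$. Thus $|A_{xy}|\le2^{d+3}\sqrt r\,\langle x-y\rangle^{-d}$. Each entry depends on at most one input sign, and its modulus depends on none.

Take $b=(\phi_{\rm in}+\phi_{\rm out})/\sqrt2$, which is uniform on half of the grid. Let $z=\pm1$ be the value of the root. By (7),
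$$\frac1{\sqrt2}\,A^{-1}b=\sum_{j<t_k}W^j\phi_{\rm in}+\frac{1+z}{\theta}\,\phi_{\rm out}.$$
The vectors in the sum have norm at most $1$ and lie on ports with different times. They are therefore orthogonal, and they vanish on the zone of $\phi_{\rm out}$.

If $z=-1$, the solution distribution gives that zone probability $0$. If $z=1$, it gives it probability at least
$$\frac{4\theta^{-2}}{4\theta^{-2}+t_k}\ge\frac89.$$
One sample with total variation error $1/10$ thus determines $F^{(k)}$ with error at most $1/9+1/10<1/3$. Each entry query costs at most one query to the input signs, so (6) proves Theorem 5.2. ∎
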